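\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.6in,width=6.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle {#1},\, {#2} \rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\half}{\tfrac12}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Solve}{\mathsf{Solve}}
\DeclareMathOperator{\tim}{time}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\prog}{prog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
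\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{NestDelay: The Price of Every Delay Sequence\\ in Highly Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic convex optimization with delayed gradients when both the gradient and the $p$-th derivative of the objective are Lipschitz. For every $p\ge2$ and every sequence of delays, we determine the dimension-free minimax error up to a subpolynomial factor. One first-order method attains it without knowing the delays in advance, and the lower bound holds for randomized methods that do know them. For delays uniform on $\{0,\dots,2\btau\}$, the delay-free rate $T^{-1/2+o(1)}$ survives exactly up to $\btau=T^{3p/(3p+1)}$. Earlier guarantees stop at $T^{3/4}$, which remains the limit for constant delays however smooth the objective is. For logistic regression with bounded data, uniform delays of order $T^a$ leave the exponent of the rate unchanged for every $a<1$.
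\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}
  \label{eq:prob}
  \min_{x\in\Xc}\quad f(x),
\end{equation}
where $\Xc\subset\reals^d$ is compact and convex, and the convex function $f$ is accessible only through unbiased stochastic gradients. A serial method reaches error $O(1/\sqrt T)$ with $T$ such gradients. In a parameter server the gradients are computed by many workers at once, so the one received in round $t$ was evaluated at a point that is $\tau_t$ rounds old. The delay typically grows in proportion to the number of workers. The largest delay compatible with the serial rate therefore tells us how many workers can be put to use.

\paragraph{Motivation.}
Sra, Yu, Li and Smola~\citep{sra15} argued that a method should respond to the delays that occur, and not to a bound on the largest one. They modeled delays as random, with the uniform distribution as their first example, and tested their method AdaDelay on logistic regression. This raises two questions. What is the best accuracy that a given sequence of delays permits? And can the shape of the delay distribution, as opposed to its scale, change how many workers are useful?

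If only the gradient is assumed Lipschitz, uniform and constant delays have the same limit, $\btau\approx T^{3/4}$. If the delay is constant, more smoothness does not move this limit, because quadratics already attain it~\citep{ass20}. The setting of~\citep{sra15}, however, has both spread-out delays and a very smooth loss, and the two together change the answer. Under spread-out delays a few gradients return quickly, so a small batch costs much less time than a large one. Under higher-order smoothness, as we show, only a small fraction of the steps of an accelerated method need a large batch.

\paragraph{Contributions.}
We attach an explicit number $\Ec(\bb)$ to each finite list $\bb$ of batch sizes. Our main result says that, up to a subpolynomial factor, \emph{the minimax error after $T$ rounds is the largest $\Ec(\bb)$ among the lists that the delays do not allow the server to collect by round $T$} (Corollary~\ref{corr:main}). It has two halves.
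\begin{enumerate}[(i)]
\item We give a method, \emph{NestDelay}, that reaches accuracy $\eps$ using a fixed, nested list of batches with $\Ec(\bb)\ge\eps^{1+o(1)}$ (Theorem~\ref{thm:upper}). It uses each sample at a single point and needs no Hessian information.
\item For \emph{any} list $\bb$ we build a convex function on which no method gets substantially below $\Ec(\bb)$ before the time needed to collect $\bb$ (Theorem~\ref{thm:lower}).
\end{enumerate}
For i.i.d.\ delays this gives a formula valid for every distribution (Corollary~\ref{corr:iid}). The largest mean delay compatible with error $T^{-1/2+o(1)}$ is as follows.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
Lipschitz derivatives & first only & first and second & first and third & first and $p$-th\\
\hline
constant delay & $T^{3/4}$ & $T^{3/4}$ & $T^{3/4}$ & $T^{3/4}$\\
uniform delay & $T^{3/4}$ & $T^{6/7}$ & $T^{9/10}$ & $T^{3p/(3p+1)}$\\
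\hline
\end{tabular}
\end{center}
At the last threshold, a run that reaches accuracy $\eps$ lasts about $\eps^{-2/(3p+1)}$ mean delays. This equals the iteration count of an optimal method that is given \emph{exact derivatives up to order $p$}~\citep{ass19,kg22,chjjs22}.

\paragraph{Related Work.}
Agarwal and Duchi~\citep{ad11} showed that delay has only a lower-order effect on smooth stochastic problems. For uniform delays, the leading term in the bound of~\citep{sra15} is of order $\sqrt{\btau/T}$ after tuning. Later analyses depend on the average delay or the number of workers~\citep{cohen21,mish22}. The closest upper bound in our model is due to Attia, Gaash and Koren~\citep{agk}. Their rate is $\inf_q\{(1+\tau_{(q)}^2)/(qT)^2+1/\sqrt{qT}\}$, where $\tau_{(q)}$ is the $q$-quantile of the delays. For uniform delays it has the threshold $T^{3/4}$ of accelerated minibatching~\citep{dekel12}. Optimal time complexities in terms of worker speeds appear in~\citep{tr23,tyurin25}. None of these results uses higher-order smoothness. We collect batches as in~\citep{tr23,agk}, by holding a point fixed until enough gradients at that point have arrived.

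Bounds on third derivatives have been exploited in the different model of intermittent communication~\citep{ym20,bullins21}. In that model Woodworth, Bullins, Shamir and Srebro~\citep{wbss21} proved a lower bound for zero-respecting methods under a Lipschitz Hessian. It is the closest ancestor of ours. They use a chain of identical links with bounded slope, and hide the next link by a coin flip as in~\citep{acdfsw23}. We keep both ideas. To match an arbitrary list of batches, we give each link its own stiffness and each coordinate its own scale. To cover randomized methods, we bound the geometric growth of leaked information, in the spirit of~\citep{ser18}.

The components of NestDelay have precedents. The outer loop is a stochastic form of Monteiro--Svaiter acceleration~\citep{ms13}, and each inner level is an inexact accelerated proximal point method~\citep{lmh15}. Nested reference points occur in variance reduction~\citep{zxg18}, where one sample is evaluated at two points. High-order differences are classical in derivative-free optimization~\citep{pt90}. Stochastic tensor methods are also known to need fewer samples for higher derivatives than for gradients~\citep{kam22}.

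\section{Problem Setup and Algorithm}
Fix an integer $p\ge2$ and positive numbers $L,L_p,\sigma,R$, all known to the server. An \emph{instance} consists of a dimension $d$, a function $f$, a set $\Xc$ and an oracle that satisfy the following.

\begin{assum}[Smoothness]
The function $f:\reals^d\to\reals$ is convex, $\nabla f$ is $L$-Lipschitz, and $\nabla^pf$ is $L_p$-Lipschitz in the operator norm.
\end{assum}
\begin{assum}[Bounded variance]
At any $x\in\reals^d$ the oracle draws a new independent sample and returns a vector $g$ with $\E g=\nabla f(x)$ and $\E\norm{g-\nabla f(x)}^2\le\sigma^2$.
\end{assum}
\begin{assum}[Compact domain]
The set $\Xc$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.
\end{assum}
Logistic regression with bounded data satisfies the first two assumptions for every $p$. Unlike~\citep{sra15}, we allow gradients to be evaluated outside $\Xc$, and we do not require the oracle to be the gradient of a convex sample loss.

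\paragraph{Notation:}
Norms are Euclidean, $x^*$ solves~\eqref{eq:prob}, $\Pi_\Xc$ is the projection onto $\Xc$, and $\mathcal N_\Xc(x)$ is the normal cone. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. For a target accuracy $0<\eps\le\eps_0:=\min\{LR^2,L_pR^{p+1}\}$ we write
\begin{equation}
\label{eq:params}
  \kappa=\frac{LR^2}{\eps},\qquad S=\frac{\sigma^2R^2}{\eps^2},\qquad
  N=\Bigl(\frac{L_pR^{p+1}}{\eps}\Bigr)^{2/(3p+1)}.
\end{equation}
Thus $\kappa,N\ge1$. We also set $\psi(\kappa)=\sqrt{\ln(\kappa+16)\ln\ln(\kappa+16)}$.

\subsection{Delay model}
\begin{assum}[Delay]
In round $t=1,2,\dots$ the server publishes a point $x(t)$. It then receives the integer $\tau_t\ge0$ and an oracle response at $x(t-\tau_t)$. No gradient arrives if $\tau_t\ge t$. The sequence $(\tau_t)$ is arbitrary. If it is random, it is independent of the samples and of the server's own randomness.
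\end{assum}
An \emph{algorithm} is any randomized rule that chooses each $x(t)$ from what was received earlier, and outputs $\hat x\in\Xc$ after round $T$. We require only that the published points lie in a ball whose radius is nonrandom and independent of $d$. The radius may otherwise be as large as desired. The \emph{minimax error} $\eps_T^*$ is the infimum of those $\eps$ for which some algorithm, possibly designed for the given delays, has $f(\hat x)-f(x^*)\le\eps$ with probability at least $2/3$ on every instance.

\begin{defn}[Schedule]
A \emph{schedule} is a list $\bb=(b_1,\dots,b_n)$ of positive integers. Put $t_0=0$ and
\[
  t_i=\min\bigl\{t:\ \#\{s\le t:\ s-\tau_s>t_{i-1}\}\ge b_i\bigr\},\qquad \tim(\bb)=t_n,
\]
where $\min\emptyset=\infty$.
\end{defn}
By publishing the same point in rounds $t_{i-1}+1,\dots,t_i$, the server obtains $b_i$ independent gradients at that point. We call this a \emph{batch}. Collecting it requires no advance knowledge of the delays. Since $t_i\ge t_{i-1}$ is nondecreasing in $t_{i-1}$ and in $b_i$, inserting or enlarging batches cannot decrease $\tim(\bb)$.

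\subsection{Algorithm}
For a target $\eps\le\eps_0$, NestDelay uses the parameters
\begin{gather*}
 k=\lceil e^{\psi(\kappa)}\rceil,\qquad \eta=\frac1{16k^2},\qquad \theta=\frac{\eta}{40k^2},\qquad
 I=1+\Bigl\lceil 4k\ln\frac{2k}\theta\Bigr\rceil,\\
 K=\bigl\lceil\min\{N,\,36k\sqrt\kappa\}\bigr\rceil,\qquad B=\Bigl\lceil\frac{1200S}{K}\Bigr\rceil,\qquad
 \mu_j=\frac{\eps K^2k^{2j}}{40R^2},\\
 J=\min\{j\ge0:\ \mu_j\ge2L/\eta\},\qquad Q=\bigl\lceil 8\ln\bigl(20pK(J+1)I^J\bigr)\bigr\rceil .
\end{gather*}
It consists of three subroutines and an outer loop.

\paragraph{Gradients.}
$\Grad(x;\delta)$ collects $Q$ batches of size $\lceil36\sigma^2/\delta^2\rceil$ at $x$. It returns a batch mean that is within $2\delta/3$ of more than half of the $Q$ means, or the first mean if there is none. This is the median trick of~\citep{ny83}.

\paragraph{Gradient differences.}
$\Diff(y,x;\nu)$ estimates $\nabla f(x)-\nabla f(y)$ to within $\nu\norm{x-y}$. Let $l_0,\dots,l_{p-1}$ be the Lagrange basis for the nodes $i/(p-1)$, and let $\Lambda_p=\max_{[0,1]}\sum_i|l_i'|$. Write $x=y+se$ with $s\ge0$ and $\norm e=1$, and set
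\[
 r=\Bigl(\frac{\nu}{2L_p}\Bigr)^{1/(p-1)},\qquad \delta=\frac{\nu r}{2\Lambda_p},\qquad \bar r=\max\{r,s\}.
\]
The output is
\begin{equation}
\label{eq:diff}
 \sum_{i=0}^{p-1}\bigl(l_i(s/\bar r)-l_i(0)\bigr)\,\Grad\Bigl(y+\frac{i\bar r}{p-1}e;\ \delta\Bigr).
\end{equation}
When $x$ is close to $y$, we thus probe much farther out and interpolate back, which scales down the noise.

\paragraph{Proximal steps.}
$\Solve_j(y,u)$ approximately minimizes, over $\Xc$, the function
\begin{equation}
\label{eq:F}
 F(x)=f(x)+\ip{u-\nabla f(y)}{x}+\frac{\mu_j}2\norm{x-y}^2 .
\end{equation}
Since $\nabla F(y)=u$ is known exactly, only gradient differences are needed. The output is a point $x\in\Xc$ and a vector $\omega\in\mathcal N_\Xc(x)$. For $j=J$ these are $x=\Pi_\Xc(y-u/\mu_J)$ and $\omega=\mu_J(y-x)-u$. For $j<J$ we set $x_0=q_0=y$, run
\begin{equation}
\label{eq:inner}
\begin{aligned}
 u_i&=u+\Diff(y,q_i;\theta\mu_j)+\mu_j(q_i-y),\\
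 (x_{i+1},\omega_{i+1})&=\Solve_{j+1}(q_i,u_i),\\
 q_{i+1}&=x_{i+1}+\tfrac{k-1}{k+1}(x_{i+1}-x_i),
\end{aligned}
\qquad i=0,\dots,I-1,
\end{equation}
and return $(x_I,\omega_I)$.

\paragraph{Outer loop.}
Let $a_s=s/(2\mu_0)$, $A_s=s(s+1)/(4\mu_0)$ and $w_0=z_0=0$. Write $\bar g(x)$ for the mean of a new batch of size $B$ at $x$. We run
\begin{equation}
\label{eq:outer}
\begin{aligned}
 y_s&=(A_{s-1}w_{s-1}+a_sz_{s-1})/A_s,\\
 (w_s,\omega_s)&=\Solve_0\bigl(y_s,\bar g(y_s)\bigr),\\
 z_s&=\Pi_\Xc\bigl(z_{s-1}-a_s(\bar g(w_s)+\omega_s)\bigr),
\end{aligned}
\qquad s=1,\dots,K,
\end{equation}
and output $w_K$. To meet our definition of an algorithm, published points are projected onto a large ball specified in Lemma~\ref{lem:outer}.

The sizes and the order of all batches are fixed in advance. We denote this schedule by $\bb_\eps$. The \emph{anytime} version of NestDelay runs the method for $\eps=\eps_0,\eps_0/4,\eps_0/16,\dots$ in turn, and reports the output of the last completed run (or $0$ if there is none).

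\section{Analysis}
The analysis rests on the quantity
\begin{equation}
\label{eq:lambda}
 \lambda(b)=\min\Bigl\{L,\ L_p^{1/p}\Bigl(\frac{\sigma^2}{b-1}\Bigr)^{(p-1)/(2p)}\Bigr\},\qquad\lambda(1)=L .
\end{equation}
It has two meanings, up to constants. It is the precision to which batches of size $b$ can measure curvature. It is also the largest curvature of a term of $f$ whose gradient is small enough for the noise to hide it during $b$ samples. The first meaning gives the upper bound, and the second the lower bound.

\begin{defn}[Value]
The \emph{value} of a schedule $\bb=(b_1,\dots,b_n)$ is
\begin{equation}
\label{eq:value}
 \Ec(\bb)=\min\Biggl\{\frac{R^2}{\bigl(\sum_i\lambda(b_i)^{-1/2}\bigr)^2},\ \frac{\sigma R}{\sqrt{\sum_i(b_i-1)}}\Biggr\},
\end{equation}
where $1/0=\infty$. Note that $\Ec(\bb)\le LR^2/n^2$. For a fixed delay sequence, let
\[
 \Ec_T=\sup\{\Ec(\bb):\ \tim(\bb)>T\}.
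\]
\end{defn}
We state the results here and give their complete proofs in the appendices.

\begin{theorem}
\label{thm:upper}
There is a function $\Gamma(\kappa)=e^{C\psi(\kappa)}=\kappa^{o(1)}$ such that the following holds for all $\eps\le\eps_0$. On every instance, the output of NestDelay satisfies $f(w_K)-f(x^*)\le\eps$ with probability at least $4/5$. Its schedule satisfies
\[
 \Ec(\bb_\eps)\ge\eps/\Gamma(\kappa).
\]
\end{theorem}
\begin{proof}[Proof Sketch]
The error of $\Diff$ is proportional to the distance moved (Lemma~\ref{lem:diff}). Hence each level of the recursion solves its problem to the same relative accuracy (Lemma~\ref{lem:solve}), and the outer loop sees only the noise of its own two batches (Lemma~\ref{lem:outer}). Level $j$ uses roughly $Kk^j$ batches with $\lambda(b)\approx\mu_j$. All levels therefore contribute about equally to the first sum in~\eqref{eq:value} (Lemma~\ref{lem:value}).
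\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\bb$ be any schedule of $n$ batches with $\pp(\tim(\bb)>T)\ge9/10$. For every algorithm, even one that is told all delays in advance, there is an instance on which, with probability greater than $1/2$,
\[
 f(\hat x)-f(x^*)\ge\frac{c\,\Ec(\bb)}{\ln^2(2n)}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
The hard function is a chain whose $i$-th link has curvature $\lambda(b_i)$ and slope at most $\sigma/\sqrt{b_i-1}$. With suitably scaled coordinates, any point that misses the last coordinate has error of order $\Ec(\bb)$ (Lemma~\ref{lem:chain}). The oracle shows link $i$ with probability $1/b_i$, so uncovering the chain takes about as long as collecting $\bb$ (Lemma~\ref{lem:progress}). In high dimension no algorithm can skip ahead (Lemma~\ref{lem:leak}).
\end{proof}

The two theorems have several consequences. Corollary~\ref{corr:main} covers an arbitrary delay sequence, and Corollary~\ref{corr:iid} an arbitrary delay distribution. Corollaries~\ref{corr:uniform} and~\ref{corr:threshold} evaluate the latter in specific models.

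\begin{corr}
\label{corr:main}
Fix any delay sequence and any $T$, and let $\kappa_T=LR^2/\Ec_T$. If $5\Gamma(\kappa_T)\Ec_T\le\eps_0$, then
\[
 \frac{c\,\Ec_T}{\ln^2(2\kappa_T)}\ \le\ \eps_T^*\ \le\ 20\,\Gamma(\kappa_T)\,\Ec_T .
\]
The anytime version of NestDelay attains the upper bound without knowing $T$ or the delays.
\end{corr}

For i.i.d.\ delays, the typical duration of a batch of size $b$ is
\[
 W(b)=\min\Bigl\{w\in\mathbb N:\ \sum\nolimits_{s=0}^{w-1}\pp(\tau_1\le s)\ge b\Bigr\}.
\]
With $\kappa,S,N$ as in~\eqref{eq:params} and $n$ ranging over integers, define
\begin{equation}
\label{eq:Phi}
 \Phi(\eps)=\max_{1\le n\le\sqrt\kappa}\ n\,W\bigl(1+\lfloor\beta_n\rfloor\bigr),\qquad
 \beta_n=\frac Sn\min\Bigl\{1,\ \Bigl(\frac Nn\Bigr)^{\frac{3p+1}{p-1}}\Bigr\}.
\end{equation}

\begin{corr}
\label{corr:iid}
Let the delays be i.i.d.\ and let $\eps\le\eps_0$. With probability at least $2/3$, NestDelay reaches accuracy $\eps$ within $320\,\Phi(\eps/\Gamma(\kappa))$ rounds. Conversely, if $T<\Phi(\eps)$, then $\eps_T^*\ge c\,\eps/\ln^2(2\kappa)$.
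\end{corr}

\begin{corr}
\label{corr:uniform}
Let $\btau\ge1$ be an integer. Up to absolute constant factors,
\[
 \Phi(\eps)\asymp
 \begin{cases}
  S+\btau\sqrt\kappa & \text{if }\tau_t=\btau\text{ for all }t,\\[2pt]
  S+\sqrt{\btau\kappa}+\sqrt{\btau S\min\{N,\sqrt\kappa\}} & \text{if the }\tau_t\text{ are i.i.d.\ uniform on }\{0,\dots,2\btau\}.
 \end{cases}
\]
\end{corr}

Letting $L_p\to\infty$ gives the first column of the table in the introduction. The other columns come from the next statement, in which uniform delays correspond to $\gamma=1$.

\begin{corr}
\label{corr:threshold}
Fix $p,L,L_p,\sigma,R$ and $a,\gamma>0$, and let $\btau=\lceil T^a\rceil$. Let the delays be i.i.d.\ with $\pp(\tau_1\le s)\asymp\min\{1,((s+1)/\btau)^\gamma\}$. Then $\eps^*_T\le T^{-1/2+o(1)}$ as $T\to\infty$ if and only if
\[
 a\le\min\Bigl\{\frac{3p}{3p+1},\ \frac{3(1+\gamma)}{4\gamma}\Bigr\}.
\]
For the constant delay $\btau$, the condition is $a\le3/4$.
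\end{corr}

\section{Conclusions}
For highly smooth convex objectives, the price of a delay sequence is determined by the schedules that it allows the server to finish. Quick small batches and slow large ones do different jobs, and a near-optimal method interleaves them at all scales. As a result, two delay distributions with the same mean can have polynomially different thresholds for linear speedup.

The results determine exponents. The constants in NestDelay are large, and we have not tested it experimentally. We do not know whether $\Gamma$ can be made polylogarithmic, or whether the method can work without knowing $L,L_p$ and $\sigma$. The lower bound uses a dimension exponential in $T$ and a general unbiased oracle. Better rates may be possible in low dimension, or when each sample loss is itself smooth and convex.

\appendix
\section{Technical details of the convergence analysis}
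We use three standard facts and one identity.
\begin{itemize}
\item[--] \textbf{Interpolation.} Let $\varphi:\reals\to\reals^d$ have an $L_p$-Lipschitz $(p-1)$-th derivative. If $P$ is the polynomial of degree less than $p$ that agrees with $\varphi$ at distinct nodes $s_0,\dots,s_{p-1}$, then
\begin{equation}
\label{eq:interp}
 \norm{\varphi(s)-P(s)}\le\frac{L_p}{p!}\prod_i|s-s_i| .
\end{equation}
This is the Lagrange remainder formula, applied to mollifications of the scalar functions $\ip{\varphi}{v}$.
\item[--] \textbf{Strong convexity.} If $H$ is closed and $\mu$-strongly convex with minimizer $x^\circ$, then
\begin{equation}
\label{eq:sc}
 \norm{x-x^\circ}\le\norm v/\mu\qquad\text{for all }v\in\partial H(x).
\end{equation}
In particular, adding $\ip e\cdot$ to $H$ moves the minimizer by at most $\norm e/\mu$.
\item[--] \textbf{Moreau envelope.} For such an $H$, the function $\Psi(q)=\min_x\{H(x)+\frac\ell2\norm{x-q}^2\}$ has an $\ell$-Lipschitz gradient, is $\frac{\mu\ell}{\mu+\ell}$-strongly convex, and is minimized at $x^\circ$. The inner minimizer is $\prox(q)=q-\nabla\Psi(q)/\ell$, so
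\begin{equation}
\label{eq:proxmove}
 \norm{\prox(q)-q}\le\norm{q-x^\circ}.
\end{equation}
This inequality also holds when $\mu=0$.
\item[--] \textbf{Batch sizes.} Solving~\eqref{eq:lambda} for $b$ shows that, for real $n>0$,
\begin{equation}
\label{eq:key}
 \lambda(b)\ge\frac{n^2\eps}{R^2}
 \iff n\le\sqrt\kappa\ \text{ and }\
 b-1\le\sigma^2L_p^{\frac2{p-1}}\Bigl(\frac{n^2\eps}{R^2}\Bigr)^{-\frac{2p}{p-1}}
 =\frac Sn\Bigl(\frac Nn\Bigr)^{\frac{3p+1}{p-1}}.
\end{equation}
\end{itemize}
Theorem~\ref{thm:upper} is the combination of Lemmas~\ref{lem:outer} and~\ref{lem:value} below.

\subsection{Bounding the errors of $\Grad$, $\Diff$ and $\Solve$}
Say that a call $\Grad(x;\delta)$ \emph{succeeds} if its output is within $\delta$ of $\nabla f(x)$.

\begin{lemma}
\label{lem:diff}
Given the past, a call to $\Grad$ fails with probability at most $e^{-Q/8}$. If its $p$ calls to $\Grad$ succeed, then $\Diff(y,x;\nu)$ is within $\nu\norm{x-y}$ of $\nabla f(x)-\nabla f(y)$. It uses $pQ$ batches of a size $b$ with
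\begin{equation}
\label{eq:diffsize}
 b-1\le C\sigma^2L_p^{2/(p-1)}\nu^{-2p/(p-1)} .
\end{equation}
\end{lemma}
\begin{proof}
By Chebyshev's inequality, each batch mean is within $\delta/3$ of the gradient with probability at least $3/4$. Call such a mean good. By Hoeffding's inequality, more than half of the means are good, except with probability $e^{-Q/8}$. In that case every good mean is eligible for output, and every eligible mean is within $2\delta/3$ of a good one. This proves the first claim.

Let $\varphi(t)=\nabla f(y+te)$, and let $P$ interpolate $\varphi$ at the nodes $i\bar r/(p-1)$. With exact gradients, \eqref{eq:diff} equals $P(s)-\varphi(0)$. If $s\ge r$, then $s$ is a node and $P(s)=\varphi(s)$. If $s<r$, then, as $0$ is a node, \eqref{eq:interp} gives $\norm{P(s)-\varphi(s)}\le L_pr^{p-1}s=\nu s/2$. The errors of $\Grad$ add at most
\[
 \delta\sum\nolimits_i|l_i(s/\bar r)-l_i(0)|\le\delta\Lambda_ps/r=\nu s/2 .
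\]
Finally $b-1\le36\sigma^2/\delta^2$, which gives~\eqref{eq:diffsize}.
\end{proof}

\begin{lemma}
\label{lem:solve}
Let $x^\circ$ minimize the function $F$ of~\eqref{eq:F} over $\Xc$, and let $D=\norm{x^\circ-y}$. If all calls to $\Grad$ succeed, then $\Solve_j(y,u)$ returns $x\in\Xc$ and $\omega\in\mathcal N_\Xc(x)$ with
\begin{equation}
\label{eq:res}
 \norm{\nabla F(x)+\omega}\le\eta\mu_jD,\qquad\text{and hence}\qquad\norm{x-x^\circ}\le\eta D .
\end{equation}
Moreover, each recursive call has $\norm{q_i-y}\le4kD$, and its own value of $D$ is at most $4kD$.
\end{lemma}
\begin{proof}
The second inequality in~\eqref{eq:res} follows from the first by~\eqref{eq:sc}. We use downward induction on $j$.

For $j=J$, the optimality condition for the projection gives $\omega\in\mathcal N_\Xc(x)$. The residual $\nabla F(x)+\omega=\nabla f(x)-\nabla f(y)$ has norm at most $L\norm{x-y}$. By~\eqref{eq:sc}, $\norm{x-x^\circ}\le\half\norm{x-y}$, so $\norm{x-y}\le2D$. The residual is therefore at most $2LD\le\eta\mu_JD$.

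Now let $j<J$. Put $\ell=\mu_{j+1}-\mu_j$, and let $\Psi$ be the Moreau envelope of $F$ plus the indicator of $\Xc$. It is $m$-strongly convex with $m=\ell/k^2$. Define
\[
 \zeta_i=x_i+(k+1)(q_i-x_i),\qquad
 \rho_i^2=\frac2m\bigl(\Psi(x_i)-\Psi(x^\circ)\bigr)+\norm{\zeta_i-x^\circ}^2 .
\]
Then $\zeta_{i+1}=x_i+k(x_{i+1}-x_i)$ and $\rho_0\le2kD$. As $q_i$ is a convex combination of $x_i$ and $\zeta_i$, we also have $\norm{q_i-x^\circ}\le\rho_i$.

\emph{An exact step.} If $x_{i+1}=\prox(q_i)$, then $\rho_{i+1}^2\le(1-1/k)\rho_i^2$. This is Nesterov's estimate~\citep{nes04}, and we recall the proof. Translate so that $x^\circ=0$ and $\Psi(0)=0$. Put $\alpha=1/k$, $g=\nabla\Psi(q_i)$ and $v=(1-\alpha)\zeta_i+\alpha q_i$. Then $\zeta_{i+1}=v-\alpha g/m$ and $q_i-x_i=\alpha(\zeta_i-q_i)$, and
\begin{align*}
 \Psi(x_{i+1})&\le\Psi(q_i)-\norm g^2/(2\ell),\\
 \Psi(q_i)&\le(1-\alpha)\Psi(x_i)+\alpha\ip gv-\tfrac{\alpha m}2\norm{q_i}^2,\\
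 \tfrac m2\norm{\zeta_{i+1}}^2&\le(1-\alpha)\tfrac m2\norm{\zeta_i}^2+\tfrac{\alpha m}2\norm{q_i}^2-\alpha\ip gv+\norm g^2/(2\ell).
\end{align*}
The middle line averages convexity between $q_i$ and $x_i$ with strong convexity between $q_i$ and $0$. Adding the three lines gives the estimate.

\emph{The actual step.} By Lemma~\ref{lem:diff}, $u_i=\nabla F(q_i)+e_i$ with
\[
 \norm{e_i}\le\theta\mu_j\norm{q_i-y}\le\theta\mu_j(\rho_i+D).
\]
The objective of $\Solve_{j+1}(q_i,u_i)$ has gradient
\begin{equation}
\label{eq:child}
 \nabla f(x)+u_i-\nabla f(q_i)+\mu_{j+1}(x-q_i)=\nabla F(x)+e_i+\ell(x-q_i).
\end{equation}
Its minimizer over $\Xc$ is thus within $\norm{e_i}/\mu_{j+1}$ of $\prox(q_i)$. By~\eqref{eq:proxmove}, the distance $D_i$ from this minimizer to $q_i$ satisfies
\begin{equation}
\label{eq:Di}
 D_i\le\rho_i+\norm{e_i}/\mu_{j+1}.
\end{equation}
The induction hypothesis now gives
\[
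 \norm{x_{i+1}-\prox(q_i)}\le\eta D_i+\norm{e_i}/\mu_{j+1}\le\eta\rho_i+2\theta(\rho_i+D)/k^2 .
\]
Since $\norm{\nabla\Psi}^2\le2\ell(\Psi-\Psi(x^\circ))$, the function $\sqrt{2(\Psi-\Psi(x^\circ))/m}$ is $k$-Lipschitz. So is $\zeta_{i+1}$ as a function of $x_{i+1}$. Hence $\rho_{i+1}$ is $2k$-Lipschitz in $x_{i+1}$, and
\[
 \rho_{i+1}\le\Bigl(1-\frac1{2k}\Bigr)\rho_i+2k\eta\rho_i+\frac{4\theta}k(\rho_i+D)
 \le\Bigl(1-\frac1{4k}\Bigr)\rho_i+\frac{4\theta}kD .
\]
It follows that $\rho_i\le2kDe^{-i/(4k)}+16\theta D$. In particular $\rho_i\le3kD$, which with~\eqref{eq:Di} gives the last claim of the lemma.

\emph{The last step.} For $i=I-1$, the choice of $I$ gives $\rho_i\le17\theta D$, and so $\norm{e_i}\le2\theta\mu_jD$. Also $\norm{x_I-q_i}\le(1+\eta)D_i$. By~\eqref{eq:child}, the induction hypothesis and~\eqref{eq:Di},
\begin{align*}
 \norm{\nabla F(x_I)+\omega_I}&\le\eta\mu_{j+1}D_i+\norm{e_i}+\ell(1+\eta)D_i
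 \le3\norm{e_i}+2\mu_{j+1}\rho_i\\
 &\le(6+34k^2)\theta\mu_jD\le\eta\mu_jD.\qedhere
\end{align*}
\end{proof}

\subsection{Bounding $f(w_K)-f(x^*)$}
\begin{lemma}
\label{lem:outer}
There is a radius, depending only on $p,L,L_p,\sigma,R$ and $\eps$, with the following property. With probability at least $4/5$, all query points lie within this radius and $f(w_K)-f(x^*)\le\eps$. Projecting the queries onto that ball therefore preserves the guarantee.
\end{lemma}
\begin{proof}
Consider an idealized run in which each failed output of $\Grad$ is replaced by the true gradient. There are at most $pKJI^J$ calls. By the choice of $Q$, the idealized and actual runs coincide with probability at least $19/20$. We analyze the idealized run, to which Lemma~\ref{lem:solve} always applies.

Write $\mu=\mu_0$, $\Delta_s=f(w_s)-f(x^*)$, $e_s=\bar g(y_s)-\nabla f(y_s)$ and $\chi_s=\nabla f(w_s)+\omega_s$. For all $x\in\Xc$ we have $f(w_s)-f(x)\le\ip{\chi_s}{w_s-x}$. Apply this at $w_{s-1}$ and at $x^*$, with weights $A_{s-1}$ and $a_s$, to get
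\[
 A_s\Delta_s-A_{s-1}\Delta_{s-1}\le A_s\ip{\chi_s}{w_s-y_s}+a_s\ip{\chi_s}{z_{s-1}-x^*}.
\]
Let $\E_s$ denote expectation over the batch at $w_s$, given everything before it. Then
\[
 \half\E_s\norm{z_s-x^*}^2\le\half\norm{z_{s-1}-x^*}^2-a_s\ip{\chi_s}{z_{s-1}-x^*}
 +\frac{a_s^2}2\Bigl(\norm{\chi_s}^2+\frac{\sigma^2}B\Bigr).
\]
Put $Y_s=A_s\Delta_s+\half\norm{z_s-x^*}^2$. Adding the two bounds and using $a_s^2\le A_s/\mu$ gives
\[
 \E_sY_s-Y_{s-1}\le\frac{A_s}{2\mu}\Bigl(\norm{\chi_s+\mu(w_s-y_s)}^2-\mu^2\norm{w_s-y_s}^2+\frac{\sigma^2}B\Bigr).
\]
For this call of $\Solve_0$, the residual in~\eqref{eq:res} is $\chi_s+e_s+\mu(w_s-y_s)$, and $D\le2\norm{w_s-y_s}$. Therefore
\[
 \norm{\chi_s+\mu(w_s-y_s)}^2\le2\norm{e_s}^2+8\eta^2\mu^2\norm{w_s-y_s}^2 .
\]
As $8\eta^2\le1$ and $\E\norm{e_s}^2\le\sigma^2/B$, we obtain $\E[Y_s-Y_{s-1}]\le3A_s\sigma^2/(2\mu B)$. Summing over $s$ and dividing by $A_K$,
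\[
 \E\Delta_K\le\frac{2\mu R^2}{K^2}+\frac{3K\sigma^2}{2\mu B}\le\frac\eps{20}+\frac\eps{20}.
\]
Hence $\Delta_K\le\eps$ with probability at least $9/10$.

With probability at least $19/20$, all $\norm{e_s}$ are at most $\sigma\sqrt{20K}$. Since $y_s\in\Xc$, \eqref{eq:sc} and~\eqref{eq:proxmove} then show that each call of $\Solve_0$ has $D\le2R+\sigma\sqrt{20K}/\mu$. By Lemma~\ref{lem:solve}, distances grow by a factor of at most $4k$ at each of the $J$ levels. A call $\Diff(y,x;\nu)$ probes within $\max\{r,\norm{x-y}\}$ of $y$. This bounds all queries in terms of the listed parameters. The three failure probabilities sum to $1/5$.
\end{proof}

\subsection{Bounding the value of the schedule}
\begin{lemma}
\label{lem:value}
$\Ec(\bb_\eps)\ge\eps\,e^{-C\psi(\kappa)}$.
\end{lemma}
\begin{proof}
The outer loop uses $2K$ batches of size $B$, and $B-1\le1200S/K$. Since $K\le2N$ and $K\le37k\sqrt\kappa$, the number $n=K/(1200k)$ satisfies the right side of~\eqref{eq:key} with $b=B$. So $\lambda(B)^{-1/2}\le1200kR/(K\sqrt\eps)$.

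If $K\ge36k\sqrt\kappa$, then $\mu_0\ge32k^2L=2L/\eta$. In that case $J=0$ and there are no other batches. Otherwise $K\ge N$. Level $j<J$ then uses $pQKI^{j+1}$ batches of a size $b_{(j)}$ that satisfies~\eqref{eq:diffsize} with $\nu=\theta\mu_j\le L$. For small enough $c$, the number $n=cKk^{j-2}$ therefore satisfies the right side of~\eqref{eq:key} with $b=b_{(j)}$. Using $N/n\le Ck^2$ and $\frac{3p+1}{p-1}\le7$, we get
\[
 \lambda(b_{(j)})^{-1/2}\le\frac{Ck^2}{Kk^j}\cdot\frac R{\sqrt\eps},\qquad
 b_{(j)}-1\le\frac{Ck^{16}}{Kk^j}\cdot S .
\]
Summing over all batches of $\bb_\eps$,
\[
 \sum\nolimits_i\lambda(b_i)^{-1/2}\le\Gamma_0\frac R{\sqrt\eps},\qquad\sum\nolimits_i(b_i-1)\le\Gamma_0S,\qquad
 \Gamma_0=Ck^{17}Q(J+1)(I/k)^J .
\]
Thus $\Ec(\bb_\eps)\ge\eps/\Gamma_0^2$. Put $\bar\kappa=\kappa+16$. We have $I/k=O(\ln k)$. Since $\mu_0\ge L/(40\kappa)$, we also have $J=O(1+\ln\bar\kappa/\ln k)$, and then $Q=O(\ln\bar\kappa)$. As $\ln k\asymp\psi(\kappa)$, it follows that $\ln\Gamma_0\le C\psi(\kappa)$.
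\end{proof}

\section{Technical details of the lower bound}
Let $\bb$ be the schedule of Theorem~\ref{thm:lower}. Repeat each of its $n$ entries $n'=\lceil3\ln(10n)\rceil$ times in place. In this appendix $(b_1,\dots,b_M)$, with $M=nn'$, denotes the resulting schedule, and $\Ec$ denotes its value. By~\eqref{eq:value},
\begin{equation}
\label{eq:repeat}
 \Ec\ge\Ec(\bb)/n'^2 .
\end{equation}

\subsection{The chain}
Put $\lambda_i=\lambda(b_i)$ and $G_i=\sigma/\sqrt{b_i-1}\in(0,\infty]$. Let $Z_1=\sum_i\lambda_i^{-1/2}$ and $Z_2=\sum_iG_i^{-2}$, so that $\Ec=\min\{R^2/Z_1^2,R/\sqrt{Z_2}\}$. Define
\[
 m_i=\frac{R^2}4\Bigl(\frac{\lambda_i^{-1/2}}{Z_1}+\frac{G_i^{-2}}{Z_2}\Bigr),\qquad m_{M+1}=0,\qquad
 u_i^*=\sqrt{m_i+m_{i+1}},
\]
where the second fraction is omitted if $Z_2=0$. For $u\in\reals^M$ set
\[
 y_0=1,\qquad y_i=u_i/u_i^*,\qquad \ell_i(u)=\sqrt{m_i/2}\,(y_i-y_{i-1}).
\]
Let $\phi(s)=\sqrt{1+s^2}-1$. The links and the chain are
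\[
 \phi_i(s)=\begin{cases}\dfrac{G_i^2}{\lambda_i}\,\phi\Bigl(\dfrac{\lambda_is}{G_i}\Bigr)&b_i>1,\\[6pt]
 \lambda_is^2/2&b_i=1,\end{cases}
 \qquad h_i=\phi_i\circ\ell_i,\qquad h=\sum_{i=1}^Mh_i .
\]

\begin{lemma}
\label{lem:chain}
The function $h$ is convex, $\nabla h$ is $L$-Lipschitz, and $\nabla^ph$ is $CL_p$-Lipschitz. Each link satisfies $\norm{\nabla h_i(u)}\le\min\{G_i,L|\ell_i(u)|\}$. The minimum of $h$ is $h(u^*)=0$, and $\norm{u^*}\le R$. If $u_M\le u_M^*/2$, then $h(u)\ge\Ec/128$.
\end{lemma}
\begin{proof}
Let $A$ be the linear part of the affine map $u\mapsto(\ell_i(u))_i$. Using $(y_i-y_{i-1})^2\le2y_i^2+2y_{i-1}^2$ with $y_0$ replaced by $0$,
\[
 \norm{Au}^2\le\sum\nolimits_{i=1}^M(m_i+m_{i+1})y_i^2=\norm u^2 .
\]
We have $\phi_i'(0)=0$, $0\le\phi_i''\le\lambda_i\le L$ and $|\phi_i'|\le G_i$. Since $\phi^{(p+1)}$ is bounded, \eqref{eq:lambda} gives $|\phi_i^{(p+1)}|\le C\lambda_i^p/G_i^{p-1}\le CL_p$. For unit vectors $v_0,\dots,v_p$, H\"older's inequality gives $\sum_i\prod_l|(Av_l)_i|\le1$. These facts prove the claims about derivatives. All $\ell_i$ vanish at $u^*$, and $\norm{u^*}^2\le2\sum_im_i\le R^2$.

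The conjugate of $\phi$ is $1-\sqrt{1-a^2}\le a^2$ for $|a|\le1$. Hence $\phi_i(s)\ge a|s|-a^2/\lambda_i$ whenever $0\le a\le G_i$, and this also holds for $b_i=1$. Take $t=\Ec/32$ and $a_i=t\sqrt{2/m_i}$. Then $a_i\le G_i$, because for $b_i>1$ we have $m_iG_i^2\ge R^2/(4Z_2)\ge\Ec^2/4$. If $y_M\le1/2$, then
\[
 h(u)\ge t\sum_i|y_i-y_{i-1}|-\sum_i\frac{2t^2}{m_i\lambda_i}
 \ge\frac t2-\frac{8t^2Z_1^2}{R^2}\ge\frac t2-\frac{8t^2}\Ec=\frac\Ec{128}.\qedhere
\]
\end{proof}

\subsection{The oracle}
Fix $\alpha>0$ with $\sqrt2L\alpha\sum_i\sqrt{b_i}\le\sigma$. Let $\prog(u)=\max\{i:|u_i|>\alpha\}$, with $\max\emptyset=0$. For $U\in[0,1]$ put
\[
 \tilde g(u,U)=\sum_{i\le\prog(u)}\nabla h_i(u)+\sum_{i>\prog(u)}b_i\mathbf 1\{U\le1/b_i\}\,\nabla h_i(u).
\]
For uniform $U$, the mean of $\tilde g$ is $\nabla h(u)$. By Minkowski's inequality,
\[
 \bigl(\E\norm{\tilde g-\nabla h}^2\bigr)^{1/2}\le\sum_{i>\prog(u)}\sqrt{b_i-1}\,\norm{\nabla h_i(u)}\le2\sigma .
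\]
Indeed, the first summand is at most $\sigma$, and all later ones have $|\ell_i(u)|\le\sqrt2\alpha$.

Let $V=[v_1,\dots,v_M]$ be a uniformly random $d\times M$ matrix with orthonormal columns, where $d\ge2M$. Let $\Xc$ be the ball of radius $R$. With $\xi\sim N(0,I_d)$ independent of $U$, define the objective and the oracle by
\begin{equation}
\label{eq:instance}
 f(x)=c_0h(V^\top x),\qquad g=c_0V\tilde g(V^\top x,U)+\frac{\sigma}{2\sqrt d}\,\xi .
\end{equation}
By Lemma~\ref{lem:chain}, this is an instance for every $V$, provided that $c_0\le1/4$ is small enough in terms of $p$. Write $(U_t,\xi_t)$ for the sample behind the response $g_t$ of round $t$.

\subsection{Bounding the progress}
Define a counter by $\pi_1=0$ and the following rule. We set $\pi_{t+1}=\pi_t+1$ if
\[
 \pi_t<M,\qquad t-\tau_t\ge1,\qquad\pi_{t-\tau_t}=\pi_t,\qquad U_t\le1/b_{\pi_t+1},
\]
and $\pi_{t+1}=\pi_t$ otherwise. The counter depends only on the delays and the $U_t$.

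\begin{lemma}
\label{lem:progress}
$\pp(\pi_{T+1}<M)\ge4/5$.
\end{lemma}
\begin{proof}
The condition $\pi_{t-\tau_t}=\pi_t$ says that the query was published after the last increment. While the counter equals $i-1$, each such response raises it with probability $1/b_i$, independently of the past. Given the delays, the round of the $M$-th increment therefore has the law of $\tim(b_1',\dots,b_M')$, where the $b_i'$ are independent geometric variables with means $b_i$.

We have $\pp(b_i'\ge b_i)=(1-1/b_i)^{b_i-1}\ge1/e$. With probability at least $1-ne^{-n'/e}\ge9/10$, each of the $n$ groups of repeated entries thus contains an index with $b_i'\ge b_i$. By monotonicity, $\tim(b_1',\dots,b_M')\ge\tim(\bb)$ on this event. Finally, $\tim(\bb)>T$ with probability at least $9/10$.
\end{proof}

The links are not flat near zero, so the responses carry some information about directions beyond the counter. The Gaussian term in~\eqref{eq:instance} keeps this information bounded as $d$ grows.

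\begin{lemma}
\label{lem:leak}
Condition on the delays, the $U_t$ and the algorithm's randomness, and suppose that $\pi_{T+1}<M$. Then $\E\ip{v_M}{\hat x}^2\le C_*/d$, where $C_*$ depends neither on $d$ nor on the conditioning.
\end{lemma}
\begin{proof}
Put $x(T+1)=\hat x$, and let $\bar R$ bound all $\norm{x(s)}$. Below, $C_1,C_2,C_3$ depend neither on $d$ nor on the conditioning. Let $P_j$ set all coordinates of $\reals^M$ after the $j$-th to zero.

Let $\pp$ be the joint law of $V$ and the responses. Let $\mathbb Q$ be their joint law when the response of each round $t$, with $s=t-\tau_t\ge1$, is replaced by
\[
 c_0V\tilde g\bigl(P_{\pi_s}V^\top x(s),U_t\bigr)+\frac\sigma{2\sqrt d}\,\xi_t .
\]
Let $\mathcal K_t$ be the Kullback--Leibler divergence of $\pp$ from $\mathbb Q$, both restricted to $(V,g_1,\dots,g_t)$. Then $\mathcal K_0=0$ and $\mathcal K_t$ is nondecreasing.

\emph{Nothing leaks under $\mathbb Q$.} Suppose $u=P_ju$. Then $\prog(u)\le j$, and $\nabla h_i(u)=0$ for $i\ge j+2$. So $\tilde g(u,U)$ is supported on the first $j+1$ coordinates, and on the first $j$ unless $U\le1/b_{j+1}$. By the definition of the counter and induction, under $\mathbb Q$ the responses $g_1,\dots,g_{s-1}$ are functions of $v_1,\dots,v_{\pi_s}$ and the $\xi_t$. The same then holds for $x(s)$.

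Given these variables, each $v_i$ with $i>\pi_s$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. The even moments of a coordinate of such a vector are at most those of $N(0,1/d')$. Hence
\[
 \E_{\mathbb Q}\exp\Bigl(\frac{d\ip{v_i}{x(s)}^2}{8\bar R^2}\Bigr)\le\sqrt2 .
\]
The Donsker--Varadhan inequality states that $\E_\pp X\le\mathrm{KL}(\pp\|\mathbb Q)+\ln\E_{\mathbb Q}e^X$. Applied to the laws of $(V,g_1,\dots,g_{s-1})$, it gives
\begin{equation}
\label{eq:dv}
 d\,\E_\pp\ip{v_i}{x(s)}^2\le8\bar R^2(\mathcal K_{s-1}+1)\qquad\text{for all }i>\pi_s .
\end{equation}

\emph{The divergence grows at most geometrically.} For $\norm u\le\bar R$ and all $j$ and $U$,
\[
 \norm{\tilde g(u,U)-\tilde g(P_ju,U)}\le C_1\norm{u-P_ju}.
\]
Indeed, if $\norm{u-P_ju}\le\alpha$, then $\prog(u)=\prog(P_ju)$, and each $\nabla h_i$ is Lipschitz. Otherwise it suffices that $\tilde g$ is bounded on the ball of radius $\bar R$.

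Given $V$ and the earlier responses, $g_t$ is Gaussian with covariance $\frac{\sigma^2}{4d}I_d$ under both laws. The chain rule and~\eqref{eq:dv} give, for $s=t-\tau_t\ge1$,
\[
 \mathcal K_t-\mathcal K_{t-1}\le C_2\,d\sum_{i>\pi_s}\E_\pp\ip{v_i}{x(s)}^2\le C_3(\mathcal K_{t-1}+1).
\]
If no gradient arrives, then $\mathcal K_t=\mathcal K_{t-1}$. Thus $\mathcal K_T+1\le(1+C_3)^T$. Now apply~\eqref{eq:dv} with $s=T+1$ and $i=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:progress} and~\ref{lem:leak} and Markov's inequality, $\ip{v_M}{\hat x}\le u_M^*/2$ with probability at least $\frac45-4C_*/(d\,u_M^{*2})$. This exceeds $1/2$ for large $d$. By averaging, the probability exceeds $1/2$ for some fixed $V$. On this event, Lemma~\ref{lem:chain} and~\eqref{eq:repeat} give $f(\hat x)-f(x^*)\ge c_0\Ec(\bb)/(128n'^2)$.
\end{proof}

\section{Arbitrary and random delays}
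\begin{proof}[Proof of Corollary~\ref{corr:main}]
Choose $\bb$ with $\tim(\bb)>T$ and $\Ec(\bb)\ge\Ec_T/2$. It has at most $\sqrt{2\kappa_T}$ batches, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, put $\Gamma=\Gamma(\kappa_T)$ and $\eps_l=4^{-l}\eps_0$. Let $i$ be the last index with $\eps_i\ge5\Gamma\Ec_T$. By Theorem~\ref{thm:upper}, for each $l\le i$ the schedule of run $l$ satisfies
\[
 \sum\lambda(b)^{-1/2}\le R\sqrt{\Gamma/\eps_l},\qquad\sum(b-1)\le(\sigma R\Gamma/\eps_l)^2 .
\]
Summing these geometric series shows that runs $0,\dots,i$ together have value at least $\eps_i/(4\Gamma)>\Ec_T$. They are therefore complete by round $T$. The index of the last completed run is determined by the delays alone, and its target is at most $\eps_i<20\Gamma\Ec_T$.
\end{proof}

\begin{lemma}
\label{lem:wait}
For i.i.d.\ delays, the durations of successive batches are independent. The duration $X$ of a batch of size $b$ satisfies $\E X\le8W(b)$ and $\pp(X\ge W(b)/2)\ge1/2$.
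\end{lemma}
\begin{proof}
Each $t_i$ is a stopping time, which gives independence. The number of gradients collected in the first $w$ rounds of a batch is a sum of independent Bernoulli variables with mean $\mathsf m(w)=\sum_{s<w}\pp(\tau_1\le s)$. The function $\mathsf m$ is nondecreasing and convex, with $\mathsf m(0)=0$.

Write $W=W(b)$. Then $\mathsf m(4W)\ge4b$, so Chebyshev's inequality gives $\pp(X>4W)\le4/9$. Applying this to disjoint windows gives $\pp(X>4Wi)\le2^{-i}$, and hence $\E X\le8W$. For $w=\lfloor(W-1)/2\rfloor$ we have $\mathsf m(w)\le\mathsf m(W-1)/2<b/2$. By Markov's inequality, $X\ge w+1\ge W/2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:iid}]
Let $\mathsf w(b)=\max\{\sqrt{\eps/(\lambda(b)R^2)},\,(b-1)/S\}$. The schedule made of $n$ copies of $b$ has value at least $\eps$ if and only if $n\mathsf w(b)\le1$. By~\eqref{eq:key}, this means $n\le\sqrt\kappa$ and $b-1\le\beta_n$. So $\Phi(\eps)$ is the maximum of $nW(b)$ over such pairs $(n,b)$.

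Let $\bb$ be any schedule with $\Ec(\bb)\ge\eps$. Then each $\mathsf w(b_i)\le1$, and $\sum_i\mathsf w(b_i)\le2$. Taking $n=\lfloor1/\mathsf w(b_i)\rfloor$ shows that $W(b_i)\le2\mathsf w(b_i)\Phi(\eps)$. By Lemma~\ref{lem:wait}, $\E\tim(\bb)\le32\Phi(\eps)$. Apply this to $\bb_\eps$, with $\eps/\Gamma(\kappa)$ in place of $\eps$. Markov's inequality and Theorem~\ref{thm:upper} give the first claim, with probability at least $\frac45-\frac1{10}$.

Conversely, let $(n,b)$ attain $\Phi(\eps)$, and take $40n$ copies of $b$. This schedule has value at least $\eps/1600$. By Lemma~\ref{lem:wait} and Chebyshev's inequality, with probability at least $1-10n/(18n)^2>9/10$, at least $2n$ of its batches last $W(b)/2$ rounds or more. Its completion time is then at least $\Phi(\eps)>T$. Since $n\le\sqrt\kappa$, Theorem~\ref{thm:lower} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:uniform}]
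For a constant delay, $W(b)=\btau+b$. The upper bound follows from $n\beta_n\le S$. The lower bound follows by taking $n=1$ and $n=\lfloor\sqrt\kappa\rfloor$.

For uniform delays, $W(b)\asymp b+\sqrt{\btau b}$. The $n$-th term of~\eqref{eq:Phi} is thus of order
\[
 n\beta_n+\sqrt{\btau n^2\beta_n}+n\sqrt{\btau}.
\]
We have $n\beta_n\le S$ and $n^2\beta_n\le S\min\{n,N\}$, which gives the upper bound. The choices $n=\lfloor\min\{N,\sqrt\kappa\}\rfloor$ and $n=\lfloor\sqrt\kappa\rfloor$ give the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:threshold}]
Here constants may depend on all the fixed parameters. Put $\vartheta=\gamma/(1+\gamma)$. Then $W(b)\asymp b+\btau^{\vartheta}b^{1-\vartheta}$, so the $n$-th term of~\eqref{eq:Phi} is of order $n\beta_n+\btau^\vartheta n\beta_n^{1-\vartheta}+\btau^\vartheta n$. For small $\eps$ we have $N\le\sqrt\kappa$. The function $n\beta_n^{1-\vartheta}$ increases on $[1,N]$ and is a multiple of a power of $n$ on $[N,\sqrt\kappa]$. Also $\beta_{\sqrt\kappa}=O(1)$ by~\eqref{eq:key}. Therefore
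\[
 \Phi(\eps)\asymp S+(\btau N)^{\vartheta}S^{1-\vartheta}+\btau^\vartheta\sqrt\kappa .
\]
Each term is a negative power of $\eps$ times a power of $\btau$. By Corollary~\ref{corr:iid}, error $T^{-1/2+o(1)}$ is thus attainable if and only if $\Phi(T^{-1/2})=O(T)$. At $\eps=T^{-1/2}$ we have $S\asymp T$, $N\asymp T^{1/(3p+1)}$ and $\sqrt\kappa\asymp T^{1/4}$. The condition becomes $a+\frac1{3p+1}\le1$ and $a\vartheta+\frac14\le1$, as claimed. For a constant delay, Corollary~\ref{corr:uniform} gives the condition $a+\frac14\le1$ in the same way.
\end{proof}

\end{document}
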